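# Noise Robustness of Multiview Diffusion Maps via Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Shen and Wu introduced the adaptive-bandwidth multiview diffusion map GRAB-MDM. Its central guarantee says that the transition matrices built from noisy and clean data are close in operator norm. We give a short proof that tracks the relative error of each entry, which passes directly through kernel products and normalization. The only probabilistic tools are scalar tail bounds. The proof also removes the lower bound on the bandwidth and a factor that is exponential in the inverse bandwidth for the Gaussian kernel. It covers bandwidths chosen from the data. As a complement, we give short proofs of the bias and variance theorems for clean data, with corrected coefficients in the first and a better rate in the second.

## 1. Introduction

When several sensors record one system, each produces a point cloud, called a *view*, with its own dimension, scale and noise level. Kernel methods for sensor fusion join the views into one random walk and embed the samples using its spectrum. The embedding is informative only if this walk resembles the one that noiseless sensors would have produced.

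Diffusion maps [4] were extended to several views in [10]. Ding, Shen and Wu [5] added view-dependent bandwidths, obtaining GRAB-MDM. They studied it under the model

$$\mathbf y_i^\ell=\mathbf x_i^\ell+\boldsymbol\xi_i^\ell\in\mathbb R^{p_\ell},\qquad 1\le i\le n,\quad 1\le\ell\le\mathsf K,$$

where the signals $\mathbf x_i^\ell$ come from a common manifold. Their robustness theorem [5, Theorem 5.2] is our subject. Their later paper [6] treats a different operator, designed for unpaired samples.

The proof in [5] is additive, like the approximation lemmas of El Karoui and Wu [7]. It estimates separately the change in the affinity matrix, the change in the degree matrix, and the inverse of the noisy degree matrix. It uses concentration of quadratic forms, Gershgorin's theorem, and an asymptotic evaluation of the noisy degrees.

In this paper we replace these estimates by one observation. The kernel in [5] has a Lipschitz logarithm, so noise multiplies each kernel entry by a factor in $[e^{-\delta},e^{\delta}]$. The transition matrix is formed from these entries without subtraction, so each of its entries is multiplied by a factor in $[e^{-4\delta},e^{4\delta}]$. What remains is to bound $\delta$, by a union bound over coordinates, and the norm of the clean transition matrix, by counting neighbors.

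The ingredients have precedents. Relative-error calculus is classical in numerical analysis [12] and for Markov chains [11]. For a single Gaussian kernel, noise is treated as a multiplicative factor in [7, 9] and, closest to our use, by Cheng and Landa [2]. Noisy graph Laplacians are bracketed between clean ones in [1, 8]. The nearest-neighbor estimate that we prove is standard; see [3] for finer versions. Our contribution is to show that these elementary ideas suffice for the multiview theorem and strengthen it.

Sections 2 and 3 recall the algorithm and the model. Section 4 states the robustness results, which are proved in Appendices A and B. Section 5 and Appendix C treat clean data and are not needed for robustness.

We use the following notation. For matrices, $\|\cdot\|$ is the Euclidean operator norm. We write $X=\mathrm O_\prec(Y)$ if, for all $\upsilon,D>0$, we have $\mathbb P(X>n^\upsilon Y)\le n^{-D}$ for large $n$. Constants $C$, and those implicit in $\asymp$, may depend on the fixed model parameters and on $D$. They do not depend on $n$, the noise levels, or the scaling factor $\mathsf c$ below.

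## 2. The algorithm and its bandwidths

Fix $\mathsf K\ge2$, a kernel $K$, and bandwidths $\epsilon_1,\dots,\epsilon_{\mathsf K}>0$. Put

$$\mathbf K^\ell(i,j)=K\big(\|\mathbf y_i^\ell-\mathbf y_j^\ell\|^2/\epsilon_\ell\big).$$

Let $\mathcal K$ be the $n\mathsf K\times n\mathsf K$ matrix whose $(\ell,\ell')$ block is $\mathbf K^\ell\mathbf K^{\ell'}$ for $\ell\ne\ell'$ and zero for $\ell=\ell'$. This matrix is symmetric. Let $\mathcal D$ be the diagonal matrix of its row sums, and set

$$\mathcal A=\mathcal D^{-1}\mathcal K,\qquad \mathcal S=\mathcal D^{-1/2}\mathcal K\mathcal D^{-1/2}.$$

The two matrices have the same eigenvalues $\eta_1\ge\eta_2\ge\cdots$. GRAB-MDM embeds the data using the leading eigenpairs of $\mathcal A$. A check, as in $\check{\mathbf K}^\ell$ or $\check{\mathcal A}$, marks the same object built from the clean signals with the same bandwidths.

In [5, Algorithm 1] the bandwidths are $\epsilon_\ell=\mathsf c\,h_\ell$. Here $h_\ell$ is the empirical $\omega_\ell$-quantile of $\{\|\mathbf y_i^\ell-\mathbf y_j^\ell\|^2\}_{i\ne j}$, and $\mathsf c$ is found by a grid search.

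## 3. The common manifold model and the assumptions

**Assumption 3.1 (Signals).** The latent points $x_1,\dots,x_n$ are i.i.d. on a smooth, closed, connected $d$-dimensional Riemannian manifold $\mathcal M$. Their law $\nu$ has a density $\varrho$ bounded above and away from zero. The signals are $\mathbf x_i^\ell=\iota_\ell(x_i)$, where $\iota_\ell$ is a fixed smooth embedding into a space of fixed dimension $r_\ell$, placed isometrically in $\mathbb R^{p_\ell}$. Each view may also be dilated by a factor depending on $n$.

Let $\Lambda_\ell=\operatorname{tr}\operatorname{Cov}(\mathbf x_1^\ell)$ be the signal energy, written $\sum_i\lambda_{\ell,i}$ in [5]. By compactness, a smooth embedding is bi-Lipschitz and geodesic balls have volume comparable to $r^d$. Thus, for some $a>0$,

$$\|\iota_\ell(x)-\iota_\ell(z)\|^2\asymp\Lambda_\ell\operatorname{dist}(x,z)^2,\qquad ar^d\le\nu(B(x,r))\le r^d/a, \tag{3.1}$$

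where the lower volume bound is for $r\le\operatorname{diam}\mathcal M$.

**Assumption 3.2 (Kernel).** The kernel $K:[0,\infty)\to(0,\infty)$ is bounded, $\log K$ is $L$-Lipschitz, and $\int_{\mathbb R^d}K(\|u\|)\,du=1$. If $d=1$, the second moment $\int u^2K(|u|)\,du$ is finite.

It follows that

$$K(0)e^{-Lt}\le K(t)\le C\min(1,t^{-d/2}). \tag{3.2}$$

For the upper bound, note that $K\ge e^{-L}K(t)$ on $[t,t+1]$. Hence $K(t)t^{d-1+l}\le C\int\|u\|^lK(\|u\|)\,du$. For $t\ge1$, take $l=0$ if $d\ge2$ and $l=2$ if $d=1$.

**Assumption 3.3 (Noise).** We have $p_\ell\le n^C$, and $\mathbb E\exp(\mathbf a^\top\boldsymbol\xi_i^\ell)\le\exp(C\sigma_\ell^2\|\mathbf a\|^2)$ for every $\mathbf a\in\mathbb R^{p_\ell}$.

*Remark 3.4.* These conditions hold in the setting of [5, Theorem 5.2]. The bound on $(\log K)'$ is a hypothesis of that theorem. The second moment is the constant $\mu_{1,2}^{(0)}$, which is treated as finite throughout [5]. Sub-Gaussianity refers to the standardized vectors $\boldsymbol\xi_i^\ell/\sigma_\ell$, as in [5, Appendix C]. We do not need the independence or isotropy of the noise assumed there.

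## 4. Robustness to high-dimensional noise

### 4.1. Robustness of the transition matrix

Following [5], define

$$\mathsf{SNR}_\ell=\frac{\Lambda_\ell}{p_\ell\sigma_\ell^2},\qquad \psi_\ell=\frac1{\mathsf{SNR}_\ell}+\frac1{\sqrt{p_\ell\,\mathsf{SNR}_\ell}},\qquad \mathsf R_\ell=\frac{2(\Lambda_\ell+p_\ell\sigma_\ell^2)}{\epsilon_\ell},$$

$$\Psi_0=(\mathsf K-1)\max_\ell\psi_\ell+\sum_\ell\psi_\ell,\qquad \Psi=\frac{\Psi_0}{\min_\ell K(\mathsf R_\ell)\sum_{\ell'\ne\ell}K(\mathsf R_{\ell'})}.$$

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold. Suppose that $\epsilon_\ell\asymp\mathsf c\Lambda_\ell$ for all $\ell$ and that $\Psi=\mathrm o(\mathsf c)$, where $\mathsf c=\mathsf c(n)>0$. Then*

$$\|\mathcal A-\check{\mathcal A}\|=\mathrm O_\prec(\Psi/\mathsf c).$$

*The statement remains true with $\Psi_0$ in place of $\Psi$ in both the hypothesis and the conclusion.*

The first assertion is [5, Theorem 5.2] without its further hypothesis $K(\mathsf R_\ell)\gg n^{-1}$. The second is stronger, since $\Psi_0\le C\Psi$. For the Gaussian kernel, the omitted hypothesis forces $\mathsf c\gtrsim1/\log n$, and $\Psi/\Psi_0$ grows exponentially in $1/\mathsf c$.

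We deduce Theorem 4.1 from a finite-sample bound that is uniform in the bandwidths.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold, and fix $B,D\ge1$. For $n\ge2$, the following holds with probability at least $1-2n^{-D}$. For all $\mathsf c>0$ and all bandwidths with $B^{-1}\le\epsilon_\ell/(\mathsf c\Lambda_\ell)\le B$,*

$$\|\mathcal A-\check{\mathcal A}\|\le C(\log n)^2\big(n^{C\Psi_0/\mathsf c}-1\big),\qquad \max_k|\eta_k-\check\eta_k|\le n^{C\Psi_0/\mathsf c}-1. \tag{4.1}$$

*Here $C$ may depend on $B$.*

*Remark 4.3.* Our proof avoids two steps of [5, Appendix C.1] that need repair. One is the inequality $\|\check{\mathcal A}\|\le1$, which holds for a stochastic matrix only if it is doubly stochastic. The other replaces every off-diagonal entry of $\mathbf K^\ell$ by $K(\mathsf R_\ell)(1+\mathrm o(1))$, although pairwise distances on a fixed manifold do not concentrate.

### 4.2. Bandwidths selected from the data

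Since (4.1) holds for all admissible bandwidths on one event, it applies to the output of the selection procedure.

**Corollary 4.4.** *Let Assumptions 3.1–3.3 hold. Suppose that $\Psi_0\log n\to0$ and that $\omega_\ell\in[\omega_0,1)$ for a fixed $\omega_0>0$. For large $n$, with probability at least $1-2n^{-D}$, we have $h_\ell\asymp\Lambda_\ell$, and (4.1) holds for $\epsilon_\ell=\mathsf c\,h_\ell$. Both $\mathsf c$ and $\omega_\ell$ may depend on the data.*

## 5. Asymptotic analysis for clean data

In this section Assumption 3.1 holds without dilations, and $\epsilon_\ell\asymp\epsilon\to0$. We replace Assumption 3.2 by the following: $K\ge0$ is bounded and measurable, is positive near $0$, and satisfies $K(t)=\mathrm O(t^{-\beta})$ for some $\beta>d/2+2$.

We regard all functions as functions on $\mathcal M$. By Fubini's theorem, the limiting operator of [5, Definition 3.3] is

$$[\Omega\mathbf f]_\ell=\frac{\sum_{j\ne\ell}T_\ell T_jf_j}{\sum_{j\ne\ell}T_\ell T_j1},\qquad T_\ell g(x)=\int K\Big(\frac{\|\iota_\ell(x)-\iota_\ell(z)\|^2}{\epsilon_\ell}\Big)g(z)\,\nu(dz). \tag{5.1}$$

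### 5.1. Bias analysis

Let $\varrho_\ell$, $\Delta^{(\ell)}$, $s_\ell$ and $\mathrm{II}_\ell$ be the sampling density, Laplace–Beltrami operator, scalar curvature and second fundamental form of $\iota_\ell(\mathcal M)$. Write $\operatorname{avg}$ for the mean over unit tangent vectors $\theta$. Put

$$\mu_k=\int_{\mathbb R^d}\|u\|^kK(\|u\|^2)\,du,\qquad b=\frac{\mu_2}{2d\mu_0},$$

$$H_\ell=\Delta^{(\ell)}-\mathsf w_\ell,\qquad \mathsf w_\ell=\frac{s_\ell}3-\frac{d(d+2)}{12}\operatorname{avg}\|\mathrm{II}_\ell(\theta,\theta)\|^2.$$

**Theorem 5.1.** *Let $\varrho,f_1,\dots,f_{\mathsf K}\in C^4(\mathcal M)$. Given $\ell$ and $x$, define the number $\bar f$ and the functions $g_j$ by*

$$\bar f=\frac{\sum_{j\ne\ell}\epsilon_j^{d/2}\varrho_j(x)f_j(x)}{\sum_{j\ne\ell}\epsilon_j^{d/2}\varrho_j(x)},\qquad g_j=\varrho_j\cdot(f_j-\bar f).$$

*Then, uniformly in $x$,*

$$[\Omega\mathbf f]_\ell(x)=\bar f+b\,\frac{\sum_{j\ne\ell}\epsilon_j^{d/2}\big[\epsilon_j\varrho_\ell H_jg_j+\epsilon_\ell H_\ell(\varrho_\ell g_j)\big](x)}{\varrho_\ell(x)\sum_{j\ne\ell}\epsilon_j^{d/2}\varrho_j(x)}+\mathrm O(\epsilon^2).$$

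This is [5, Theorem 4.2], with the smoothness of $\varrho$ and the decay of $K$ made explicit, and with three corrections. The weights are $\epsilon_j^{d/2}$ rather than $\epsilon_j^d$, which matters only for $\mathsf K\ge3$ and unequal bandwidths. The moments are those of $K(\|u\|^2)$. The extrinsic term of $\mathsf w_\ell$ has a negative sign, so that $\mathsf w_\ell=0$ on a round two-sphere.

### 5.2. Variance analysis

**Theorem 5.2.** *Let $f_1,\dots,f_{\mathsf K}$ be fixed bounded measurable functions, and let $\boldsymbol f(\ell,i)=f_\ell(x_i)$. Suppose that $\log n=\mathrm o(n\epsilon^{d/2})$. For large $n$, with probability at least $1-n^{-D}$,*

$$\max_{\ell,i}\big|[\check{\mathcal A}\boldsymbol f](\ell,i)-[\Omega\mathbf f]_\ell(x_i)\big|\le C\sqrt{\frac{\log n}{n\epsilon^{d/2}}}.$$

This improves the rate $\mathrm O_\prec(n^{-1/2}\epsilon^{-3d/4})$ of [5, Theorem 4.4] to $\mathrm O_\prec(n^{-1/2}\epsilon^{-d/4})$.

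## Appendix A. Technical preparation

For nonnegative numbers, vectors or matrices, write $U\approx_\delta V$ if $e^{-\delta}V\le U\le e^\delta V$ entrywise. Sums preserve this relation. Under products, including matrix products, and under quotients, the parameters $\delta$ add. Moreover,

$$U\approx_\delta V\quad\Longrightarrow\quad\|U-V\|\le(e^\delta-1)\|V\|, \tag{A.1}$$

because $|(U-V)v|\le(e^\delta-1)V|v|$ entrywise for every vector $v$.

**Lemma A.1.** *Suppose that $\mathbf K^\ell\approx_\delta\check{\mathbf K}^\ell$ for all $\ell$, and that every row sum of every $\check{\mathbf K}^\ell$ lies in $[q_-,q_+]\subset(0,\infty)$. Then*

$$\|\mathcal A-\check{\mathcal A}\|\le(e^{4\delta}-1)\,q_+/q_-,\qquad \max_k|\eta_k-\check\eta_k|\le e^{4\delta}-1.$$

*Proof.* The rules above give $\mathcal K\approx_{2\delta}\check{\mathcal K}$ and $\mathcal D\approx_{2\delta}\check{\mathcal D}$. Hence $\mathcal A\approx_{4\delta}\check{\mathcal A}$ and $\mathcal S\approx_{4\delta}\check{\mathcal S}$.

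The matrix $\check{\mathcal S}$ is symmetric and similar to a stochastic matrix, so $\|\check{\mathcal S}\|=1$. The diagonal entries of $\check{\mathcal D}$ lie between $(\mathsf K-1)q_-^2$ and $(\mathsf K-1)q_+^2$. Therefore

$$\|\check{\mathcal A}\|=\|\check{\mathcal D}^{-1/2}\check{\mathcal S}\check{\mathcal D}^{1/2}\|\le q_+/q_-.$$

The first claim is now (A.1) for $\mathcal A$. The second is (A.1) for $\mathcal S$ together with Weyl's inequality. ∎

## Appendix B. Proofs for Section 4

The next two lemmas supply $\delta$ and $q_\pm$.

**Lemma B.1.** *With probability at least $1-n^{-D}$, for all $i,j,\ell$,*

$$\big|\|\mathbf y_i^\ell-\mathbf y_j^\ell\|^2-\|\mathbf x_i^\ell-\mathbf x_j^\ell\|^2\big|\le C\Lambda_\ell\Psi_0\log n.$$

*Proof.* Choose a deterministic orthonormal basis of $\mathbb R^{p_\ell}$ in which differences of signals vanish outside the first $r_\ell$ coordinates. Each noise coordinate exceeds $t\sigma_\ell$ in absolute value with probability at most $2e^{-t^2/C}$. There are polynomially many such coordinates. So with probability at least $1-n^{-D}$, all of them are at most $C\sigma_\ell\sqrt{\log n}$ in absolute value.

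By (3.1), $\|\mathbf x_i^\ell-\mathbf x_j^\ell\|\le C\sqrt{\Lambda_\ell}$. On this event the left side of the claim is therefore at most

$$\|\boldsymbol\xi_i^\ell-\boldsymbol\xi_j^\ell\|^2+2\big|\langle\mathbf x_i^\ell-\mathbf x_j^\ell,\boldsymbol\xi_i^\ell-\boldsymbol\xi_j^\ell\rangle\big|\le Cp_\ell\sigma_\ell^2\log n+C\sigma_\ell\sqrt{r_\ell\Lambda_\ell\log n}.$$

Finally, $r_\ell$ is fixed and $p_\ell\sigma_\ell^2+\sigma_\ell\sqrt{\Lambda_\ell}=\Lambda_\ell\psi_\ell\le\Lambda_\ell\Psi_0$. ∎

**Lemma B.2.** *With probability at least $1-n^{-D}$, for all $\mathsf c$ and all bandwidths as in Theorem 4.2, every row sum of every $\check{\mathbf K}^\ell$ lies in*

$$\Big[\frac m{C\log n},\ Cm\log n\Big],\qquad m=\big\lceil(n-1)\min(1,\mathsf c)^{d/2}\big\rceil.$$

*Proof.* For $1\le k<n$, let $\rho_{i,k}$ be the geodesic distance from $x_i$ to its $k$-th nearest neighbor among the other latent points. Given $x_i$, the number $N$ of those points in the closed ball $B(x_i,r)$ is binomial. Thus $\mathbb Ee^{\pm N}\le\exp((e^{\pm1}-1)\mathbb EN)$. We use (3.1) and Markov's inequality at two radii.

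- If $r^d=ak/(4n)$, then $\mathbb EN\le k/4$, so $\mathbb P(N\ge k)\le e^{-k+(e-1)k/4}\le e^{-k/2}$.
- If $r^d=6k/(an)$, then either the ball is all of $\mathcal M$ or $\mathbb EN\ge3k$. In both cases $\mathbb P(N<k)\le e^{k-3(1-1/e)k}\le e^{-k/2}$.

Put $k_0=(2D+6)\log n$. By a union bound, with probability at least $1-n^{-D}$,

$$\frac{ak}{4n}\le\rho_{i,k}^d\le\frac{6k}{an}\qquad\text{for all }i\text{ and all }k_0\le k<n. \tag{B.1}$$

This event does not involve the bandwidths, and the rest of the proof is deterministic. By (3.1), row $i$ of $\check{\mathbf K}^\ell$ has sum

$$K(0)+\sum_{k=1}^{n-1}K(t_k),\qquad t_k\asymp\rho_{i,k}^2/\mathsf c.$$

For $k\ge k_0$, (3.2) and (B.1) give $K(t_k)\le C\min(1,n\mathsf c^{d/2}/k)\le Cm/k$. So the row sum is at most $Ck_0+Cm\log n\le Cm\log n$.

If $m<k_0$, the term $K(0)$ already gives the lower bound. If $m\ge k_0$, then $2\le m\le2n\mathsf c^{d/2}$, and (B.1) gives $\rho_{i,m}^2\le C\mathsf c$. Thus $t_k\le C$ for all $k\le m$, and by (3.2) the row sum is at least $m/C$. ∎

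**Proof of Theorem 4.2.** Work on the events of Lemmas B.1 and B.2. Since $\log K$ is Lipschitz and $\epsilon_\ell\ge\mathsf c\Lambda_\ell/B$, Lemma B.1 gives $\mathbf K^\ell\approx_\delta\check{\mathbf K}^\ell$ with $\delta=C(\Psi_0/\mathsf c)\log n$. Lemma B.2 gives $q_+/q_-\le C(\log n)^2$. Lemma A.1 now yields (4.1). ∎

**Proof of Theorem 4.1.** As $K$ is bounded, $\Psi_0\le C\Psi$. It therefore suffices to prove the second assertion. Let $\tau=\Psi_0/\mathsf c\to0$. By (4.1) and the inequality $e^t-1\le te^t$, with probability at least $1-2n^{-D}$,

$$\|\mathcal A-\check{\mathcal A}\|\le C(\log n)^3n^{C\tau}\,\tau=n^{\mathrm o(1)}\tau.$$

Since $D$ is arbitrary, the claim follows. ∎

**Proof of Corollary 4.4.** Work on the same events, and let $k=\lfloor\omega_0(n-1)\rfloor$, which exceeds $k_0$ for large $n$. By (3.1) and (B.1), all squared distances from $\mathbf x_i^\ell$ to the other signals are at most $C\Lambda_\ell$, and fewer than $k$ of them are below $\Lambda_\ell/C$. By Lemma B.1, noise changes each by $\mathrm o(\Lambda_\ell)$. Hence $h_\ell\asymp\Lambda_\ell$, and Theorem 4.2 applies with a fixed $B$. ∎

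## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

We need the classical single-view expansion [4, 13]. We prove it using the Morse coordinates familiar from Laplace's method, so that $K$ is never differentiated. Define $G_\ell$ by

$$T_\ell g=\mu_0\,\epsilon_\ell^{d/2}\,G_\ell(\varrho_\ell g).$$

Thus $G_\ell$ integrates the normalized kernel against the volume measure of $\iota_\ell(\mathcal M)$.

**Lemma C.1.** *Uniformly on $\mathcal M$,*

$$G_\ell g=g+b\epsilon_\ell H_\ell g+\mathrm O(\epsilon^2\|g\|_{C^4}),\qquad G_\ell g=g+\mathrm O(\epsilon\|g\|_{C^2}),\qquad G_\ell g=\mathrm O(\|g\|_\infty).$$

*Proof.* Drop the index $\ell$ and identify $\mathcal M$ with its image. In normal coordinates $v$ at $x$ we have the standard Taylor expansions

$$\|\exp_xv-x\|^2=\|v\|^2-\tfrac1{12}\|\mathrm{II}(v,v)\|^2+\mathrm O(\|v\|^5),\qquad \frac{dV}{dv}=1-\tfrac16\operatorname{Ric}(v,v)+\mathrm O(\|v\|^3).$$

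Write $\exp_xv-x=M(v)v$, where $M(v)=\int_0^1D\exp_x(tv)\,dt$. Set $u=(M^\top M)^{1/2}v$, so that $\|u\|=\|\exp_xv-x\|$ exactly. Since $\mathrm{II}$ takes normal values, $M^\top M=I+\mathrm O(\|v\|^2)$. Hence $u=v+P(v)+\mathrm O(\|v\|^4)$, where $P$ is a homogeneous cubic map with $v\cdot P(v)=-\|\mathrm{II}(v,v)\|^2/24$.

By compactness, $u$ is a chart on $\{z\in\mathcal M:\|z-x\|<r_0\}$, with $r_0$ and all derivative bounds uniform in $x$. Its volume density is

$$J(u)=1-\tfrac16\operatorname{Ric}(u,u)-\operatorname{div}P(u)+\mathrm O(\|u\|^3).$$

Let $F=gJ$ in this chart. The complement of the chart contributes $\mathrm O(\epsilon^{\beta-d/2}\|g\|_\infty)$, so

$$Gg(x)=\mu_0^{-1}\int_{\|u\|<r_0/\sqrt\epsilon}K(\|u\|^2)F(\sqrt\epsilon\,u)\,du+\mathrm O(\epsilon^2\|g\|_\infty).$$

Expand $F$ at $0$. The odd terms integrate to zero, and $\mu_4<\infty$ controls both the remainder and the truncation. This gives the three claims, with $\Delta F(0)$ in place of $Hg(x)$.

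It remains to compute $\Delta F(0)=\Delta g(x)+g(x)\Delta J(0)$. A quadratic form $Q$ satisfies $\Delta Q=2d\operatorname{avg}Q$. The divergence theorem on the unit ball gives $\operatorname{avg}\operatorname{div}P=(d+2)\operatorname{avg}\theta\cdot P(\theta)$. Hence $\Delta J(0)=-\mathsf w(x)$. ∎

Now apply Lemma C.1 first to $G_j$ and then to $G_\ell$:

$$\frac{T_\ell T_j(f_j-\bar f)}{\mu_0^2\epsilon_\ell^{d/2}}=\epsilon_j^{d/2}G_\ell(\varrho_\ell G_jg_j)=\epsilon_j^{d/2}\big[\varrho_\ell g_j+b\epsilon_j\varrho_\ell H_jg_j+b\epsilon_\ell H_\ell(\varrho_\ell g_j)+\mathrm O(\epsilon^2)\big].$$

At $x$, the leading terms sum to zero over $j\ne\ell$, by the choice of $\bar f$. So the denominator of (5.1) is needed only to leading order:

$$\frac{T_\ell T_j1}{\mu_0^2\epsilon_\ell^{d/2}}=\epsilon_j^{d/2}\varrho_\ell\varrho_j\,(1+\mathrm O(\epsilon)).$$

Sum both displays over $j\ne\ell$ and divide. The left side is $[\Omega\mathbf f]_\ell(x)-\bar f$, which proves the theorem. ∎

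### C.2. Proof of Theorem 5.2

Both operators are linear and fix constants, so we may assume $1\le f_j\le2$. By Lemma C.1 and the density bounds, $T_jg\asymp\epsilon^{d/2}$ whenever $g\asymp1$.

Put $\hat T_j=\check{\mathbf K}^j/n$ and $\delta=C\sqrt{\log n/(n\epsilon^{d/2})}$. Chernoff's inequality states that the mean of $N$ i.i.d. variables in $[0,M]$ with expectation $\mu$ has relative error above $t\in(0,1]$ with probability at most $2e^{-N\mu t^2/(3M)}$. Apply it conditionally on each $x_i$, noting that the diagonal term of $\hat T_j$ contributes $\mathrm O(1/n)$. For any deterministic $g\asymp1$, we obtain

$$\hat T_jg\approx_\delta T_jg\quad\text{at all sample points}$$

with probability at least $1-n^{-D-1}$.

Use this for the finitely many deterministic functions $f_j$, $1$, $\epsilon^{-d/2}T_jf_j$ and $\epsilon^{-d/2}T_j1$. Since $\hat T_\ell$ has nonnegative entries,

$$\hat T_\ell\hat T_jf_j\approx_\delta\hat T_\ell T_jf_j\approx_\delta T_\ell T_jf_j,$$

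and likewise with $1$ in place of $f_j$. The $\ell$-th block of $\check{\mathcal A}\boldsymbol f$ is the quotient (5.1) with $\hat T$ in place of $T$. Therefore $[\check{\mathcal A}\boldsymbol f](\ell,i)\approx_{4\delta}[\Omega\mathbf f]_\ell(x_i)$. The latter number lies in $[1,2]$ and $\delta\to0$, so the claim follows. ∎
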